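\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{How Well $K$ States Can Predict\\ Every Sequence of Period $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the loss of the best $K$-state predictor on the hardest sequence of period $n$, up to a term that tends to zero, for every finite alphabet and loss table. It is an explicit function of $K\log K/n$, an upper envelope of distortion-rate functions. In particular, $(1+o(1))\,n/\log_2 n$ states suffice to predict all but a vanishing fraction of any sequence of period $n$, over any fixed alphabet, and the constant $1$ is best possible. Earlier constructions applied only to random sequences. For binary input we also find the cost of fixing the topology in advance. The best network with $K$ nodes and $d$ connections per node obeys the same law, with $K\log K$ replaced by $K\log\min(K,d^2)$. Thus $\sqrt K$ connections per node match the completely connected network, and no smaller power of $K$ does.
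\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} predictor with few states cannot keep one state for each position of its input. It may still predict well, because it can also store information in the choice of its transitions. Macleod \cite{Mac} asked for the resulting trade-off on a sequence of period $n$. He marked three points of the curve, at $1$, $n-1$ and $n$ states, and left its shape open. He also asked what a network can predict when it is not completely connected. We determine the curve for every alphabet, and for binary input we determine how it depends on the number of connections.

The input $a=a_1a_2\ldots$ is drawn from a finite alphabet $A$ with $q\ge2$ letters. Predictions come from a finite set $Y$ and are charged by a loss function
\[
L:A\times Y\to[0,1].
\]
The main example is the $0$--$1$ loss, where $Y=A$ and each wrong prediction costs $1$. These data are fixed throughout, and logarithms are to base $2$.

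The classical theory of finite state prediction \cite{FMG} lets $n$ grow before $K$. When the two grow together and the state is a recent context, Ziv and Merhav \cite{ZM} show that the critical number of states is of order $n$.

The closest work on general automata comes from repeated games. Neyman \cite{N97} showed that when $K\log K=o(n)$, almost no sequence of period $n$ can be predicted significantly better than by guessing. Gossner and Hern\'andez \cite{GH03} showed that almost every such sequence can be predicted almost perfectly when $K\ln K\ge Cn$ with $C>eq\ln q$. Further results on random input appear in \cite{GH06,N08,GHP}. Our lower bounds use the familiar information-theoretic argument for such input \cite{N08,WM}. We also take from Gossner and Hern\'andez the idea of sharing states among many parts of the input, and letting a few unpredicted letters steer the automaton.

Our contribution is a construction that meets the lower bound on \emph{every} sequence and at every level of loss. We know of no earlier result that predicts every sequence almost perfectly with $o(n)$ states. The difficulty is that a predictor in a shared state has lost its position, and can recover it only from the input. Random input supplies fresh information at every step. An arbitrary input may supply it slowly, or only repeat what the state already holds, or supply none for a long time.

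\section{Prediction on a Network of States}

\begin{definition}[Predictor]
A $K$-state predictor has at most $K$ states, one of them initial. Each state carries a prediction in $Y$ and one transition for each letter of $A$. At each step the predictor announces the prediction $y$ of its current state, reads a letter $a_t$, pays $L(a_t,y)$ and follows the transition for $a_t$.
\end{definition}

\begin{definition}[Network]
A $(K,d)$-network is a directed graph with $K$ nodes and at most $Kd$ edges, loops allowed. A predictor runs on the network if its states are nodes and its transitions follow edges.
\end{definition}

A \emph{best response} to a letter is a prediction of least loss against it. It costs at most $v_*=\max_a\min_yL(a,y)$.

We use two standard tools. The first is \emph{halving} \cite{Lit}. Given a set $S$ of words of equal length, guess the commonest next letter among the words of $S$ that agree with the input so far, and play a best response to the guess. On a word of $S$, at most $\log|S|$ guesses are wrong.

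The second is lossy coding. The distortion-rate function of a distribution $P$ on $A$ is
\[
D_P(\rho)=\min\{\mathbb E\,L(X,\hat X):X\sim P,\ I(X;\hat X)\le\rho\}.
\]
It is convex, nonincreasing and continuous on $[0,\infty)$. The \emph{type covering lemma} \cite[Lemma 9.1]{CK} gives a set of at most $2^{\rho\ell+o(\ell)}$ strings in $Y^\ell$ such that each word of length $\ell$ with letter frequencies $P$ has total loss at most $\ell D_P(\rho)$ against one of them. The $o(\ell)$ term is uniform in $P$ and $\rho$. (The usual normalisation $\min_yL(a,y)=0$ shifts all losses on a type class by the same amount.)

\section{The Relative Complexity Curve}

We study the question of \cite{Mac} in its worst-case form:
\begin{quotation}
\textbf{What loss can $K$ states guarantee, whichever sequence of period $n$ they are built for?}
\end{quotation}
On periodic input the average loss of a predictor converges. Let $E(n,K)$ be the maximum, over sequences with $a_{t+n}=a_t$ for all $t$, of the least average loss of a $K$-state predictor. Write $r_P$ for the size of the support of $P$, and put
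\begin{equation}
\Delta(c)=\sup_P D_P\big((r_P-1)c\big).
\end{equation}
This function is convex, nonincreasing and lower semicontinuous, hence continuous. Point masses give $\Delta\ge v_*$. Since $\log r\le r-1$, we have $\Delta(c)=v_*$ for $c\ge1$.

\begin{theorem}\label{main}
As $n\to\infty$, uniformly in $K$,
\[
E(n,K)=\Delta\Big(\frac{K\log K}{n}\Big)+o(1).
\]
\end{theorem}

Let $h_2$ be the binary entropy, and let $\delta_r(\rho)\in[0,1-1/r]$ be the solution of
\[
h_2(\delta)+\delta\log(r-1)=\max(\log r-\rho,\,0).
\]

\begin{corollary}
For the $0$--$1$ loss,
\[
\Delta(c)=\max_{2\le r\le q}\delta_r\big((r-1)c\big).
\]
Hence $E(n,K)\to0$ if and only if $K\ge(1-o(1))\,n/\log n$.
\end{corollary}

\begin{IEEEproof}
The symmetric channel on $r$ letters with error probability $\delta_r(\rho)$ has capacity at most $\rho$. So $D_P(\rho)\le\delta_r(\rho)$ when $r_P=r$, and Fano's inequality gives equality for uniform $P$. The term $r=2$ is positive exactly when $c<1$.
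\end{IEEEproof}

For binary input the curve is $h_2^{-1}(1-c)$ on $[0,1]$, so half the threshold number of states gives about $11\%$ errors. For larger alphabets the hardest input changes along the curve. Near $c=0$ the maximum is at $r=q$, while for $c\ge\frac12\log3$ it is at $r=2$.

Now let $E(n,K,d)$ be the same worst-case loss when the predictor must run on a $(K,d)$-network. The network is chosen as well as possible, but before the sequence.

\begin{theorem}\label{net}
Let $q=2$. As $\min(n,d)\to\infty$, uniformly in $K$,
\[
E(n,K,d)=\Delta\Big(\frac{K\log\min(K,d^2)}{n}\Big)+o(1).
\]
\end{theorem}

In both theorems we may pass to a subsequence on which the argument of $\Delta$ tends to some $c_0\in[0,\infty]$. We must then show that the loss tends to $\Delta(c_0)$, where $\Delta(\infty)=v_*$. If $c_0=0$, the best constant prediction gives the upper bound. If $c_0=\infty$, a constant sequence gives the lower bound.

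\subsubsection*{Counting Predictors}

We prove the lower bounds for $c_0<\infty$, in which case $K=o(n)$. Fix $P$ with $r=r_P\ge2$, and draw the period $X_1,\ldots,X_n$ independently from $P$. (Constant sequences deal with $r_P=1$.)

Only the states reachable by letters in the support of $P$ matter. A predictor with $k$ such states has $(k-1)!$ distinct labellings that put the initial state first. So the number $\mathcal N$ of different predictors satisfies
\[
\mathcal N\le\sum_{k\le K}\frac{|Y|^kk^{rk}}{(k-1)!}\le2^{(r-1)K\log K+O(K)}.
\]
For binary predictors on a fixed $(K,d)$-network, the inequality of arithmetic and geometric means also gives $\mathcal N\le K|Y|^K(1+d)^{2K}$. In either setting $\log\mathcal N\le((r-1)c_0+o(1))n$.

Let $\Pi$ be a predictor in the class with least loss on one period, and let $\hat X_t$ be its predictions. The class is closed under changing the initial state, so no member has a smaller long-run average loss than $\Pi$ has on one period. By independence,
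\begin{align*}
\log\mathcal N&\ge I(X_1\ldots X_n;\Pi)\\
&=\sum_tI(X_t;\Pi,X_1\ldots X_{t-1})\ge\sum_tI(X_t;\hat X_t).
\end{align*}
By convexity, the expected average loss of $\Pi$ is at least $D_P(n^{-1}\log\mathcal N)$. Some sequence is at least this hard. Taking the limit and then the supremum over $P$ proves both lower bounds.

\section{Storing a Sequence in the Transitions}\label{store}

Fix $c>0$ and $0<\varepsilon<1/2$, and write $\Delta$ for $\Delta(c)$. Let $M$ be a large integer. Asymptotic notation refers to $M\to\infty$ and is uniform over the input. We divide a word into \emph{blocks} of $M$ letters, and also into \emph{pages} of $M^3$ letters.

\begin{definition}[Module]
A module for a word $x$ is a predictor in which some transitions may be undefined. Its states have levels in $\mathbb Z_M$, the initial level is $0$, and every transition raises the level by one. On reading $x$ it arrives at a terminal state, which has no outgoing transitions.
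\end{definition}

\begin{theorem}\label{mod}
Let $x$ consist of whole pages, the last of which differs from all earlier ones. Suppose its length $N$ satisfies $2^{M^2}\le N\le M^62^{M^2}$. For large $M$, there is a module for $x$ with total loss at most $(\Delta+5\varepsilon)N$ and with at most $(1+5\varepsilon)cN/M^2$ states, of which $O(N/M^4)$ have level $0$.
\end{theorem}

The module passes through $x$ in \emph{runs}. Each run ends on a transition of its own, whose destination encodes advice for the next run. The states that carry advice are shared among many runs, and there are few of them. Nearly all the states are spent on telling the runs apart again. Three observations guide the proof.
\begin{enumerate}
\item Where the input branches little, runs are costly to tell apart, but little advice is needed. The same quantity controls both effects, and it cancels.
\item Where the advice nearly determines what comes next, runs cannot be told apart, but what comes next is cheap to describe.
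\item If this goes on for long, the run covers enough input to pay for a more expensive way of finding its position.
\end{enumerate}

\subsubsection*{Branching}

A \emph{rule} is a map from words shorter than $M$ to $Y$. It predicts each letter of a block from the earlier letters of that block.

Put $B=M^6$, and let $S\subseteq A^M$ be nonempty. For a proper prefix $u$ of a word of $S$, let $A_S(u)$ be the set of letters that follow the prefix $u$ in words of $S$. Give $u$ the weight $|A_S(u)|-1$.

\begin{definition}
A tree of $S$ is the set $T$ of proper prefixes of $B$ words of $S$, repeats allowed. An exit of $T$ is a word $ua\notin T$ with $u\in T$ and $a\in A_S(u)$. The branching $k(S)$ is the largest total weight of a tree, divided by $B$.
\end{definition}

A tree has at most $BM$ nodes, and each word of $S$ begins with exactly one of its exits. Counting edges shows that a heaviest tree has $1+Bk(S)$ exits. Also $k(S)\le qM$, and $k(S)$ cannot rise when $S$ shrinks.

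\begin{lemma}\label{code}
If $k(S)\le j$, then $\log|S|\le j+o(M)$. Moreover there is a set of at most $2^{cj+o(M)}$ rules such that each word of $S$ has loss at most $\Delta M$ under one of them.
\end{lemma}

\begin{IEEEproof}
A heaviest tree $T$ is a union of $B$ paths. For each path, consider the nodes that lie on no other. These $B$ sets are disjoint, so one of them weighs at most $k(S)$. Replacing that path by the path of any $z\in S$ cannot increase the weight. Hence the proper prefixes of $z$ outside $T$ weigh at most $j$ in total.

Extend an exit at random, choosing each letter uniformly from $A_S(u)$, where $u$ is the word so far. Since $r\le2^{r-1}$, every word of $S$ with that exit has probability at least $2^{-j}$. There are at most $qBM$ exits, which proves the first claim.

For the second, sort the letters of $z$ after its exit according to the set $Q=A_S(u)$, where $u$ is the preceding prefix. This gives words $z^Q\in Q^{\ell_Q}$ with
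\[
\sum_Q(|Q|-1)\ell_Q\le j.
\]
Every distribution $P$ on $Q$ has $D_P((|Q|-1)c)\le\Delta$, and there are polynomially many types. The covering lemma therefore gives $2^{c(|Q|-1)\ell_Q+o(M)}$ strings, depending only on $Q$ and $\ell_Q$, one of which has loss at most $\Delta\ell_Q$ against $z^Q$.

Specify a rule by an exit, the lengths $\ell_Q$ and one string for each $Q$. The rule plays best responses along the exit. After that, at prefix $u$, it plays the next unused symbol of the string for $A_S(u)$. As $v_*\le\Delta$, these rules have the required loss and number.
\end{IEEEproof}

\subsubsection*{Sharing Out the Blocks}

Write $x=z_1\ldots z_m$ in blocks, with $m=N/M$. We remove blocks by the following process.

Let $S$ be the set of words spelt by the remaining blocks. Stop if $S$ is empty or $k(S)<\varepsilon M$. Otherwise take a heaviest tree of $S$ and, for each exit, one word of $S$ that begins with it. Call this choice a \emph{pattern} $\tau$, and put $k_\tau=k(S)$. Remove $n_\tau$ blocks for each of the $1+Bk_\tau$ chosen words, with $n_\tau$ as large as possible, and repeat.

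Each round exhausts a word, so there are at most $q^M$ patterns. A block $t$ removed with pattern $\tau$ is \emph{active}. Its \emph{label} is $(\tau,z_t)$, and we put $k_t=k_\tau$. There are at most $q^{2M}$ labels.

For each integer $j$, apply Lemma~\ref{code} to the first set $S$ of the process with $k(S)\le j$, if there is one. The sets are nested, so this one contains $z_t$ whenever $k_t\le j$. Taking $j=\lceil k_t\rceil$, each active block has a rule of loss at most $\Delta M$ that can be named in $ck_t+o(M)$ bits.

The inactive blocks all lie in the final set $S$. Halving on that set is a single \emph{default rule}, with loss at most $(\Delta+2\varepsilon)M$ on each of them. If there are no inactive blocks, any rule serves as the default.

For active $t$ and for each pattern, put
\[
y_t=\frac{\lambda k_t}{M^2},\qquad \mu_\tau=\frac{\lambda k_\tau n_\tau}{M^2},\qquad\lambda=(1+4\varepsilon)c.
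\]
We shall end a run at block $t$ with probability at most $y_t=O(1/M)$. This calls for about $\mu_\tau$ copies of the tree of $\tau$, and their total size is at most
\begin{equation}\label{cost}
BM\sum_\tau\mu_\tau=\frac\lambda M\sum_\tau n_\tau Bk_\tau\le\frac{\lambda N}{M^2}.
\end{equation}
All other states together will number $O(N/M^3)$.

\subsubsection*{Advice}

Time $s$ means the moment after block $s$, and $(s,t]$ denotes blocks $s+1,\ldots,t$. Put $H=M^5$ and $g=M^{3/2}$. Cut $x$ into \emph{sections} of $M^8$ blocks, the last possibly shorter. Call $s$ a \emph{start} if $(s,s+H]$ lies in one section.

Divide the $H$ blocks after a start into \emph{stages} $(s+e_i,s+e_{i+1}]$, where
\[
e_0=0,\qquad e_{i+1}=\min(H,\ e_i+1+\lfloor\varepsilon e_i\rfloor).
\]
There are $J=O(\log M)$ stages. We define a \emph{message} $\sigma_i(s)$ that describes the first $i$ of them, by induction on $i$ and for all starts at once. The message $\sigma_0(s)$ is empty.

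Given $\sigma=\sigma_i(s)$, let $C(\sigma)$ be the set of starts whose $i$th message is $\sigma$. A word made of whole blocks is \emph{popular} for $\sigma$ if the next stage begins with it for at least $2^{-g}|C(\sigma)|$ of those starts. The empty word is popular, and at most $2^g(H+1)$ words are.

Take the longest popular word that begins the next stage of $s$. If the stage continues, the block just after this word is \emph{skipped}. The active blocks of the stage that lie beyond the skipped block are \emph{doors} of $s$. Form $\sigma_{i+1}(s)$ by appending to $\sigma$ the index of the popular word, the number of these doors, and the offset and rule of each. All fields are self-delimiting.

With $x$ fixed, a message determines a rule for each block it describes. These are best responses on the popular words, the listed rules on the doors, and the default rule elsewhere. Every block that is not skipped costs at most $(\Delta+2\varepsilon)M$.

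Since $Jg=o(M^2)$ and $k_t\ge\varepsilon M$, the length of the full message in bits satisfies
\[
|\sigma_J(s)|\le o(M^2)+(1+\varepsilon)c\sum_{t\text{ a door of }s}k_t .
\]
Call $s$ \emph{short} if the sum of $y_t$ over its doors is at least $1$, and \emph{long} otherwise. As $(1+\varepsilon)/(1+4\varepsilon)<1-\varepsilon$,
\begin{equation}\label{long}
|\sigma_J(s)|\le(1-\varepsilon)M^2\quad\text{for every long }s.
\end{equation}

\subsubsection*{Choosing the Runs}

We cover the blocks of $x$ by intervals of three kinds.

For each block $t$ that is a door of a short start, let $s_t$ be the earliest such start. The intervals $(s_t,t]$, with weights $y_t$, cover block $s+1$ with total weight at least $1$ for every short $s$.

A $0$--$1$ matrix with consecutive ones in each column is totally unimodular. So a fractional cover by intervals, with weights in $[0,1]$, is a convex combination of genuine covers \cite[Ch.~19]{Sch}. Choose a cover at random from this combination, independently in each section.

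The number of chosen $t$ with a given label $(\tau,z)$ has mean at most $\mu_\tau$ and variance at most $M^8m$. By Chebyshev's inequality and a union bound over labels, we can fix a choice in which
\begin{equation}\label{label}
\#\{\text{chosen }t\text{ with label }(\tau,z)\}\le\mu_\tau+N^{2/3}
\end{equation}
for every label. The chosen intervals are the \emph{short intervals}. By \eqref{label} there are $O(m/M)$ of them.

Next, the \emph{count} of a page is the number of pages of $x$ that spell the same word. The ranges $(\theta,M^3\theta]$ with $\theta=M^{3i}$, $0\le i<M$, are disjoint. Fix one that contains the counts of at most a $1/M$ fraction of the pages. A page is \emph{rare}, \emph{intermediate} or \emph{frequent} according as its count lies below, in or above this range. Note that $\theta=2^{o(M^2)}$, and that the last page of $x$ is rare.

For a long start $s$, let $s^*$ be the last page boundary strictly before time $s+H$. The \emph{target} of $s$ is the first rare page after time $s^*$. The \emph{long interval} of $s$ extends from $s$ to the end of its target, and has at least $H$ blocks.

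Finally, the last $H$ blocks of each section, or the whole section if it is shorter, form a \emph{private interval}.

Every block $s+1$ is now covered, whether $s$ is short, long or not a start. Pass to a minimal subcover. Its left and right endpoints increase strictly together, and no block lies in more than two of its intervals. In particular it has at most $2m/H$ long intervals, and $O(m/M)$ intervals in all.

For each interval $(s,t]$ of this cover we build a run. It starts at a level $0$ state and reads $z_{s+1},z_{s+2},\ldots$. During block $t$ it meets an undefined transition, its \emph{free transition}. Different runs will have different free transitions.

A private run is a path of new states that play best responses, with its last transition left free. The private runs use $O(N/M^3)$ states, of which $O(N/M^4)$ have level $0$.

\subsubsection*{Short Runs}

Let $(s,t]$ be short, with the door $t$ in the stage that follows the message $\sigma=\sigma_i(s)$. The \emph{window} $w$ is the word spelt by that stage before block $t$. It contains the skipped block, so it is not popular.

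Let $h$ be the rank of $s$ among the starts in $C(\sigma)$ whose next stage begins with $w$. Then $1\le h\le2^{-g}|C(\sigma)|$. For each $i$ the classes $C(\sigma)$ partition the starts, so
\begin{equation}\label{pairs}
\text{at most }J2^{-g}m\text{ pairs }(\sigma,h)\text{ occur.}
\end{equation}
On the other hand, the triple $(\sigma,h,w)$ determines the run. The module will hold the pair and read the window.

Make $V=\lceil Nq^{-6M}\rceil$ identical \emph{buckets}, indexed by $\mathbb Z_V$. Each contains $\lceil\mu_\tau/V\rceil+1$ copies of the tree of every pattern $\tau$, so $2^{O(M)}$ trees in all. By \eqref{cost}, the buckets together hold $O(N/M^9)$ trees, with at most $\lambda N/M^2+o(N/M^4)$ nodes.

Let $|w|$ be the number of letters of $w$, and $w_{(j)}$ its $j$th letter from the end. Send the run to the bucket
\[
F(\sigma,h,|w|)+\sum_{j=1}^{|w|}f(j,w_{(j)}),
\]
where $F$ and $f$ are independent, uniformly random functions into $\mathbb Z_V$. This is a standard form of hashing \cite{CW}. The buckets of two different runs are independent and uniform. Indeed, either the arguments of $F$ differ, or they agree and the windows differ in some letter. In the latter case $f$ makes the difference of the two buckets uniform, and $F$ adds an independent uniform shift.

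By \eqref{label}, the number of runs with label $(\tau,z)$ in a given bucket has mean at most $\mu_\tau/V+1$. Its variance is at most $m/V\le q^{6M}$. Its expected excess over the number of copies of the tree of $\tau$ is therefore at most $q^{3M}$. Fix $F$ and $f$ for which the total excess is at most
\[
q^{2M}\cdot V\cdot q^{3M}\le2Nq^{-M}.
\]
Replace the excess runs by private paths, at a cost of at most $2Nq^{-M}HM=o(N/M^4)$ states. Give each other run a copy of its pattern's tree in its bucket, so that runs with the same label never share a copy. Let $\iota$ be the index of this copy within the bucket.

The run has three parts.
\begin{enumerate}
\item During the first $i$ stages, the state records $(\sigma,h,|w|,\iota)$, the number of letters read since time $s$, and the part of the current block read so far. It predicts by the rules of $\sigma$. By \eqref{pairs} there are at most $m2^{-g+O(M)}=o(N/M^4)$ such states.
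\item During the window the state is a triple $(j,\beta,\iota)$, starting from $j=|w|$ and $\beta=F(\sigma,h,|w|)$. On letter $a$ it moves to $(j-1,\beta+f(j,a),\iota)$. The triple $(0,\beta,\iota)$ is the root of tree $\iota$ in bucket $\beta$. Since $j\le HM=M^6$, there are $O(N/M^3)$ such states, of which $O(N/M^4)$ have level $0$.
\item During block $t$ the run descends its tree. The exit that begins $z_t$ is its free transition.
\end{enumerate}
Predictions in the last two parts are arbitrary. Runs that share a tree have different words of the same pattern, so they take different exits.

\subsubsection*{Long Runs}

The \emph{colour} of a rare page is its rank among the pages that spell the same word. There are at most $\theta$ colours, and a colour and a word determine the page. A long run takes the colour of its target.

Until time $s^*$, the state of the run records $\sigma_J(s)$, the colour, $s^*-s$, the number of letters read and the current partial block. It predicts by the rules of the message. By \eqref{long} there are at most $2^{(1-\varepsilon)M^2+o(M^2)}=o(N/M^4)$ such states.

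At time $s^*$ the run enters a machine that belongs to its colour. The states of this machine are the proper prefixes of the frequent page words and of the target words of that colour. There is also one path that counts to the end of the page once the input has left these prefixes. The machine predicts by halving on the frequent words. It returns to the empty prefix after each page, except that a transition which completes a target word is left free.

The run reads no rare page between $s^*$ and its target, so the first free transition it meets is its own. Different long intervals of the cover end at different targets, so their free transitions differ.

There are at most $N/(M^6\theta)$ frequent words and at most $2m/H$ targets. The machines therefore have at most
\[
M^3\Big(\theta\Big(\frac N{M^6\theta}+1\Big)+\frac{2m}H\Big)=O(N/M^3)
\]
states. The same count with $M^2$ in place of the leading $M^3$ shows that $O(N/M^4)$ of them have level $0$.

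\subsubsection*{Linking the Runs}

Add a terminal state of level $0$. There are now $O(N/M^4)$ states of level $0$. Give each of them a waiting path, with states of levels $1,\ldots,M-1$, that leads to it whatever the input. This adds $O(N/M^3)$ states.

Let $(s,t]$ and $(s',t']$ be consecutive intervals of the cover, so that $s'\le t<t'$. Take the state that the second run occupies at time $t$. Direct the free transition of the first run to the appropriate level of that state's waiting path, or to the state itself if the block is complete. Link the last run to the terminal state in the same way, and start the module where the first run starts.

On input $x$ the module follows the runs in order and ends at the terminal state. It has at most $\lambda N/M^2+O(N/M^3)$ states, as required.

It remains to add up the loss. Wrong guesses on frequent pages cost $O(M^{-3}N\log N)=O(N/M)$. Apart from these, each block costs at most $(\Delta+2\varepsilon)M$, with three exceptions.
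\begin{itemize}
\item Skipped blocks number $O(Jm/M)=o(m)$.
\item Intermediate pages and targets contain $O(m/M)$ blocks.
\item The window and last block of a short run $(s,t]$ lie in one stage, which has at most $1+\varepsilon(t-s)$ blocks. Summed over the cover, this is at most $2\varepsilon m+o(m)$.
\end{itemize}
The total loss is at most $(\Delta+4\varepsilon+o(1))N$. This proves Theorem~\ref{mod}. \hfill$\blacksquare$

\subsubsection*{Closing the Period}

Put $W=2^{M^2}$. Read the infinite input page by page and cut it into \emph{chapters}, ending each chapter as soon as it contains $W$ different page words. The last page of a chapter is then new to it, and the chapter has length $N\ge W$.

If $N\le M^6W$, use the module of Theorem~\ref{mod}. Otherwise take as states the proper prefixes of the chapter's page words, and predict by halving. Return to the empty prefix after each page, except that the last page leads to the terminal state. This module has at most $M^3W+1$ states, at most $M^2W+1$ of them of level $0$. It loses at most $\Delta M^3+M^2$ on each page, so it too meets the bounds of Theorem~\ref{mod}. The same machine, without a terminal state, serves for a chapter that never ends. Every module has at most $M^5W$ states.

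Chain the modules, identifying each terminal state with the next initial state, until the chapters have total length $n'\ge n$. The chain has at most
\begin{equation}\label{size}
(1+5\varepsilon)cn/M^2+M^5W
\end{equation}
states. If its last chapter never ends, the long-run average loss is at most $\Delta+1/M$.

Otherwise, redirect the transition taken on letter $n'$ to the state occupied after letter $n'-n$. This transition led to the terminal state, so it was not used earlier. Since the input has period $n$, the last $n$ steps now repeat for ever. They consist of whole chapters and at most one part of a chapter. That part either has at most $M^6W$ letters or obeys the bound for each page given above. So the average loss is at most
\begin{equation}\label{loss}
\Delta+5\varepsilon+O(M^6W/n).
\end{equation}

Suppose now that $K\log K/n\to c_0>0$, and choose $c$ and $\varepsilon$ with $(1+5\varepsilon)c<c_0$. Take $M=\lfloor\sqrt{\log n}\rfloor-1$, so that $M^2\sim\log n$ and $W\le2^{-2M}n$. Then \eqref{size} is at most $K$ for large $n$, and \eqref{loss} tends to $\Delta(c)+5\varepsilon$. Letting $\varepsilon\to0$ and $c\to\min(c_0,1)$ proves Theorem~\ref{main}. \hfill$\blacksquare$

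\section{Thinning the Network}

Call a graph \emph{$2$-degenerate} if its vertices can be ordered so that each has at most two earlier neighbours. The following lemma is proved in the Appendix.

\begin{lemma}\label{host}
For large $Z$ and $2\le\Lambda\le\sqrt Z$, there is a graph with $(1+o(1))Z$ vertices and $O(Z^{3/2}\Lambda^{1/2}\log^3Z)$ edges that contains every $2$-degenerate graph with at most $Z$ vertices and maximum degree at most $\Lambda$.
\end{lemma}

Let $q=2$ and $\kappa=\min(K,d^2)$, and suppose that $K\log\kappa/n\to c_0>0$. If $K\ge n$, a cycle of length $n$ achieves loss at most $v_*$. So assume $K<n$, and choose $c$ and $\varepsilon$ with $(1+5\varepsilon)c<c_0$.

Let $M$ be the largest integer with $M^2+3M^{3/2}\le\log\kappa$. Then $M\to\infty$ and $M^2\sim\log\kappa$. Put
\[
Z=2^{M^2+M},\quad\Lambda=\lceil2^{M^{3/2}}\rceil,\quad M'=\lceil2\sqrt M\rceil+1.
\]
We have $M^6W=o(Z)$, $Z=o(K)$ and $\Lambda\sqrt Z=o(d)$.

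\subsubsection*{Idle Steps}

From the input, alternately keep $M$ letters and delete $M'$. Build modules for the chapters of the kept sequence, as in Section~\ref{store}, and modify each in two steps.

First consider the states of nonzero level with more than $\Lambda$ incoming transitions. For each, split those transitions into as few groups of size at most $\Lambda$ as possible. Redirect each group to its own copy of the state's future up to the end of the block, unfolded as a binary tree with fewer than $2^M$ nodes. A module with $k$ states gains at most $4k2^M/\Lambda=o(k)$ states.

Second, insert $M'$ layers of idle states before each level $0$ state $v$. Idle states ignore their input. The first $M'-1$ layers merge the routes into $v$, up to $\Lambda$ at a time. As $\Lambda^{M'-1}\ge2^{2M^2}$, they end in a single state $v''$. The last layer is one state $v'$, with $v''\to v'\to v$. If $v$ had $j$ incoming transitions, this adds at most $M'+2j/\Lambda$ states.

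The modified modules run on the original input, and the idle steps add $o(1)$ to the average loss. Each module has at most $M^6W$ states. Chain them until they span at least $n$ letters of the original input, and close the period as before. The average loss is at most $\Delta+5\varepsilon+o(1)$. By the bound on level $0$ states, the total number of states is at most
\[
(1+5\varepsilon+o(1))cn/M^2+M^6W\le(1-2\eta)K
\]
for some fixed $\eta>0$.

Without the closing transition, the underlying undirected graph has maximum degree at most $\Lambda+2$. It is also $2$-degenerate. List first all states $v''$, then the other merging layers from last to first, then levels $M-1,\ldots,0$, and finally all states $v'$. A state $v''$ has no earlier neighbour, and a state $v'$ has only two neighbours. The earlier neighbours of any other state are its successors, of which there are at most two.

\subsubsection*{The Network}

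Take $\lceil(1-\eta)K/Z\rceil$ copies of the graph of Lemma~\ref{host} for maximum degree $\Lambda+2$. For each two consecutive copies, add a hub joined to all nodes of both. Add one further hub joined to every node. Use each edge in both directions, and add all loops. The result does not depend on the sequence. It has at most $K$ nodes and $O(K\Lambda\sqrt Z)=o(Kd)$ edges, so after padding with isolated nodes it is a $(K,d)$-network.

Group consecutive modules into clusters of at most $Z$ states, all but the last having $(1-o(1))Z$. There are no more clusters than copies. Place the destination of the closing transition on the last hub, and any other state shared by two clusters on the hub between their copies. Embed the rest of each cluster in its copy by Lemma~\ref{host}, and turn undefined transitions into loops. The predictor now runs on the network. Letting $\varepsilon\to0$ and $c\to\min(c_0,1)$ proves Theorem~\ref{net}. \hfill$\blacksquare$

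\section{Discussion}

Counting shows that a binary automaton holds at most about $K\log K$ bits. Theorem~\ref{main} shows that, in the worst case, it predicts as well as an ideal lossy code of that many bits would allow. It does so although it has no clock and can consult only one transition at each step.

With $r$ letters in use, the automaton holds about $(r-1)K\log K$ bits while the period holds at most $n\log r$. Near zero error, extra letters therefore help the predictor more than they help the input. This is why the threshold does not depend on the alphabet.

The loss table was arbitrary. So Theorem~\ref{main} also gives the max-min value, in pure strategies, of any finite zero-sum game repeated between a sequence of period $n$ and a $K$-state automaton. The value falls from the mixed value $\Delta(0)$ of the one-shot game to its pure max-min value $v_*$.

Theorem~\ref{net} gives a rate of exchange between nodes and connections. Fix a binary error rate below $1/2$. A network with $d=K^\alpha$ and $0<\alpha<1/2$ needs asymptotically $1/(2\alpha)$ times as many nodes as a completely connected one. Connections beyond $\sqrt K$ per node bring no further gain at this order.

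The results have limits. The predictor is built with knowledge of the sequence, so they concern what an automaton can represent and give no learning algorithm. The error term is additive, so they do not give the size of the small advantage available when $K\log K=o(n)$. We have determined the effect of topology only for two letters.

\appendices

\section{A Sparse Graph That Holds Every Cluster}

We prove Lemma~\ref{host} by Nenadov's embedding method \cite{Nen}, which is also used by Allen, B\"ottcher and Liebenau \cite{ABL}. We include the argument because we need a growing degree together with only $(1+o(1))Z$ vertices.

Put $\ell=\lceil\log Z\rceil+1$, $R=\lceil Z/\ell^2\rceil$ and $t_0=\lfloor R/(12\Lambda)\rfloor$. Take disjoint sets $X_0$ of size $Z+R$ and $X_1,\ldots,X_\ell$ of size $R$. Join each pair of vertices independently with probability $p=(\Lambda\ell^6/Z)^{1/2}$. The number of vertices is as claimed, and with high probability so is the number of edges.

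A \emph{$t$-family} consists of $t$ disjoint vertex sets, each of size one or two. A vertex \emph{serves} the family if it is adjacent to all of one of these sets. With high probability the following hold.
\begin{enumerate}
\item[(a)] For $i\ge1$, $1\le t\le t_0$ and $U\subseteq X_i$ with $|U|\le4\Lambda t$, every $t$-family is served by a vertex of $X_i\setminus U$.
\item[(b)] For $U\subseteq X_0$ with $|U|\le Z$, every $t_0$-family is served by a vertex of $X_0\setminus U$.
\end{enumerate}
In each case at least $R/2$ candidates lie outside the family. So a given instance fails with probability at most
\[
(1-p^2)^{tR/2}\le\exp(-t\Lambda\ell^4/2).
\]
In (a) there are $\exp(O(t\Lambda\ell))$ instances for each $i$ and $t$. In (b) there are $\exp(O(Z))$ instances, and $t_0\Lambda\ell^4=\Omega(Z\ell^2)$. A union bound proves both.

Fix a graph with these properties. Embed a given $2$-degenerate graph vertex by vertex, in its order. Put each vertex in the first $X_i$ that has an unused vertex adjacent to the images of its earlier neighbours. Stop if there is no such $X_i$.

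Let $m_i$ count the vertices, including one at which we stop, that could not be placed in $X_0,\ldots,X_i$. Each of them has one or two earlier neighbours. Since degrees are at most $\Lambda$, the images of these neighbourhoods include a $t$-family with $t=\lceil m_i/(2\Lambda)\rceil$. Every vertex of $X_i$ that serves this family is occupied at the end.

By (b), $\lceil m_0/(2\Lambda)\rceil<t_0$. For $i\ge1$, at most $m_{i-1}$ vertices of $X_i$ are occupied. If $m_i>0$, then (a) gives $m_{i-1}>4\Lambda t\ge2m_i$. Hence $m_\ell\le Z/2^\ell<1$, and the embedding succeeds. \hfill$\blacksquare$

\end{document}
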